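# The committee machine, one sample at a time: A short proof of the replica formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica method predicts the free entropy of a two-layers neural network with finitely many hidden units in the teacher-student scenario. Aubin, Maillard, Barbier, Krzakala, Macris and Zdeborová derived this prediction by adaptive interpolation, under an unproven assumption. We give a short, self-contained proof that does not need the assumption. It adds the samples one by one and follows a minimum for the lower bound and a maximum for the upper bound. We also find that the order of the two extrema in the original formula needs a correction. That order rests on the convexity of the free entropy of the output channel. We recover it whenever this convexity holds, and we exhibit a smooth network with two hidden units for which it gives the wrong value.

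## 1 Introduction

In the teacher-student scenario, a network with random weights labels $m$ random inputs of dimension $n$, and a student who knows the architecture tries to infer the weights. When $m/n$ stays finite, the information carried by the labels is measured by the free entropy of the posterior distribution. Statistical physics expresses its limit through a finite-dimensional variational problem, the *replica formula*. For the committee machine this computation goes back to Schwarze [2].

The formula was proved for single-layer networks in [3], using the adaptive interpolation method [4]. Aubin et al. [1] carried that method over to networks with $K$ hidden units. The order parameter is then a $K\times K$ matrix, and the interpolation path solves a system of matrix differential equations. The Jacobian of its flow is controlled through an unproven hypothesis, Assumption 1 of [1]. The purpose of this paper is to compute the limit without constructing any such path.

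## 2 Summary of contributions and related works

Our first contribution is a proof of the replica formula for every model satisfying hypotheses (H1)–(H3) of [1, Theorem 3.1], without Assumption 1. It has three steps.

1. With a little Gaussian side information, the overlap concentrates around a matrix $q$. One more sample then changes the log-partition function by $\Psi(q)$ on average, where $\Psi$ is the free entropy of the output channel.
2. More side information makes $q$ larger as a matrix. By the chain rule for mutual information, $\Psi$ satisfies Jensen's inequality along increasing families of matrices. Averaging over one scalar therefore gives bounds on the increments that hold at *every* value of the side information.
3. We evaluate these bounds at a minimizer or a maximizer of an explicit function, and sum over the samples.

Nothing is interpolated inside the activation function, and $\Psi$ is never differentiated. The proof needs no differential equation, no Jacobian, no imported concentration theorem for the overlap, and no theory of weak or viscosity solutions.

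Our second contribution concerns the statement. We obtain the limit as $\sup_q\inf_r$ of the replica potential, while [1] writes $\sup_r\inf_q$. The proof in [1] uses, in addition to Assumption 1, the claim that $\Psi$ is convex [1, Lemma A.6]. When $\Psi$ is convex we prove that the two expressions agree. For $K\ge2$, however, $\Psi$ need not be convex, and $\sup_r\inf_q$ can be strictly smaller than the limit. Section 4 says exactly what this implies for [1, Theorem 3.1].

Several ingredients come from earlier work. Barbier and Reeves [6] and Reeves [7] avoided the Jacobian condition in matrix estimation problems by using the order on positive matrices, still along an adaptive path. Averaging over a multiple of the identity appears in [6]. Concentration of matrix overlaps under a Gaussian perturbation is due to Barbier [5], and Proposition 5.1 is a one-parameter variant of it.

Step 3 is a discrete comparison argument in the spirit of Mourrat's Hamilton–Jacobi approach [8]. Chen and Xia [9] applied that approach to generalized linear models with scalar overlaps. Chen, Mourrat and Xia [10] obtained a $\sup_q\inf_r$ formula for non-convex tensor models, using viscosity solutions and the joint convexity of the free entropy in all its parameters. Step 2 takes the place of those two tools.

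Adding one sample at a time is a classical cavity argument, used for the perceptron in [12] and for linear estimation in [11]. Recent works on perceptrons without a teacher [13, 14] also exploit order properties of the single-sample functional in place of convexity, and [13] trades samples for a Gaussian field along an adaptive path.

## 3 Main technical results

### 3.1 The model

Fix $K\ge1$ and $\Delta>0$, and let $m/n\to\alpha\in(0,\infty)$. The teacher's weights $W^*\in\mathbb R^{n\times K}$ have i.i.d. rows with law $P_0$. The student observes the inputs $X_\mu\in\mathbb R^n$ and the labels
$$
Y_\mu=\varphi_{\rm out}\big(W^{*\intercal}X_\mu/\sqrt n,\;A_\mu\big)+\sqrt\Delta\,Z_\mu,\qquad 1\le\mu\le m .
$$
Here $A_\mu\sim P_A$ and $Z_\mu\sim\mathcal N(0,1)$, and all the variables $W^*,X_\mu,A_\mu,Z_\mu$ are independent. We assume:

- **(H1)** $P_0$ has bounded support.
- **(H2)** $\varphi_{\rm out}$ is bounded and measurable, and Lipschitz in its first argument uniformly in the second.
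- **(H3)** $X_\mu\sim\mathcal N(0,I_n)$.

Hypothesis (H2) is weaker than its counterpart in [1], which asks for two bounded derivatives.

Below, $C$ denotes a positive constant that depends only on the model and may change from line to line. The output kernel
$$
P_{\rm out}(y|z)=\frac1{\sqrt{2\pi\Delta}}\int dP_A(a)\,e^{-(y-\varphi_{\rm out}(z,a))^2/(2\Delta)}
$$
is continuous. Since $\varphi_{\rm out}$ is bounded,
$$
P_{\rm out}(y|z)\le Ce^{-y^2/C},\qquad |\ln P_{\rm out}(y|z)|\le C(1+y^2),\qquad |\partial_y\ln P_{\rm out}(y|z)|\le C(1+|y|).\tag{1}
$$
The first two bounds also hold for any mixture over $z$ of these densities.

### 3.2 Two auxiliary inference problems

We write $a\cdot b=\operatorname{Tr}(a^\intercal b)$, $\|a\|^2=a\cdot a$ and $I=I_K$. Mutual information is denoted by $\mathcal I$. Let $\mathcal S_K^+$ be the cone of positive semi-definite matrices and $\preceq$ the associated order. With $W_0\sim P_0$, set
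$$
\rho=\mathbb E[W_0W_0^\intercal],\qquad \mathcal S_K^+(\rho)=\{q:0\preceq q\preceq\rho\}.
$$
Let $Z_0,V,U$ be independent standard Gaussian vectors in $\mathbb R^K$, independent of $W_0$.

In the first problem one observes $Y_0=r^{1/2}W_0+Z_0$, with $r\in\mathcal S_K^+$. Its free entropy is
$$
\psi(r)=\mathbb E\ln\int dP_0(w)\,e^{Y_0^\intercal r^{1/2}w-\frac12w^\intercal rw}.
$$
By Lemma A.1, $\psi$ is convex with bounded Hessian, $\psi(0)=0$, and $2\nabla\psi(r)\in\mathcal S_K^+(\rho)$. Define
$$
g(q)=\inf_{r\in\mathcal S_K^+}\big\{\psi(r)-\tfrac12 r\cdot q\big\}\in[-\infty,0].
$$
Convexity of $\psi$ gives
$$
g(p)=\psi(r)-\tfrac12r\cdot p\qquad\text{when }p=2\nabla\psi(r).\tag{2}
$$

In the second problem one observes $V$ and $\widetilde Y_0\sim P_{\rm out}(\cdot\,|\,q^{1/2}V+(\rho-q)^{1/2}U)$, with $q\in\mathcal S_K^+(\rho)$. Put $\theta(x)=x\ln x$. The free entropy is minus a conditional differential entropy:
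$$
\Psi(q)=-H(\widetilde Y_0|V)=\int dy\;\mathbb E\,\theta(P_q(y)),\qquad P_q(y)=\mathbb E_UP_{\rm out}\big(y\,|\,q^{1/2}V+(\rho-q)^{1/2}U\big).\tag{3}
$$
By (1) and dominated convergence, $\Psi$ is continuous. The functions $\psi$ and $\Psi$ are the $\psi_{P_0}$ and $\Psi_{P_{\rm out}}(\cdot\,;\rho)$ of [1].

### 3.3 The free entropy

The free entropy of the network and the replica symmetric potential are
$$
f_n=\frac1n\mathbb E\ln\int dP_0^{\otimes n}(w)\prod_{\mu=1}^mP_{\rm out}\big(Y_\mu\,|\,w^\intercal X_\mu/\sqrt n\big),\qquad f_{\rm RS}(q,r)=\psi(r)+\alpha\Psi(q)-\tfrac12r\cdot q .
$$

**Theorem 3.1 (Replica formula).** *Under (H1), (H2) and (H3),*
$$
\lim_{n\to\infty}f_n=f_\star:=\sup_{q\in\mathcal S_K^+(\rho)}\ \inf_{r\in\mathcal S_K^+}f_{\rm RS}(q,r).\tag{4}
$$
*If $\Psi$ is convex, as is always the case for $K=1$, the limit also equals*
$$
f_\circ:=\sup_{r\in\mathcal S_K^+}\ \inf_{q\in\mathcal S_K^+(\rho)}f_{\rm RS}(q,r).
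$$

Note that $f_\star=\sup_q\{\alpha\Psi(q)+g(q)\}$, which is finite. We prove (4) in Section 5. The second assertion is Proposition 4.1, and convexity for $K=1$ is part of Lemma 5.3.

## 4 From one to two hidden neurons, and the order of the extrema

Nothing in this section is used in the proof of (4).

### 4.1 Convex channels

**Proposition 4.1 (Exchange of the extrema).** *One always has $f_\circ\le f_\star$, with equality if $\Psi$ is convex.*

*Proof.* Given $r$, let $p=2\nabla\psi(r)$. By (2),
$$
\inf_qf_{\rm RS}(q,r)\le f_{\rm RS}(p,r)=\alpha\Psi(p)+g(p)\le f_\star .
$$
Now suppose that $\Psi$ is convex, and fix $q$. Since $\Psi$ is nondecreasing (Lemma 5.3),
$$
\alpha\Psi(q)=\min_{q'\in\mathcal S_K^+(\rho)}\ \sup_{r\in\mathcal S_K^+}\big\{\alpha\Psi(q')+\tfrac12r\cdot(q-q')\big\}.
$$
Indeed, the supremum is infinite unless $q'\succeq q$. The minimax theorem [16] allows us to exchange the two extrema, because the expression is continuous, convex in $q'$ on a compact convex set, and affine in $r$ on a convex set. Adding $g(q)\le\psi(r)-\frac12r\cdot q$ inside the supremum then gives $\alpha\Psi(q)+g(q)\le f_\circ$. ∎

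### 4.2 Two neurons

The parity machine shows why convexity can fail. Take $\rho=I_2$ and the activation $\operatorname{sign}(z_1z_2)$. One pre-activation alone says nothing about the label, while partial knowledge of both does. Hence
$$
\Psi(\operatorname{diag}(1,0))=\Psi(\operatorname{diag}(0,1))=\Psi(0)<\Psi(I_2/2).
$$
The same effect occurs for smooth activations, and it can change the value of the formula.

**Proposition 4.2 (The order matters).** *Let $K=2$, let $P_0$ be uniform on the centered disc of radius $2$, and let $\varphi_{\rm out}(z)=\sin z_1\sin z_2$. There are $\alpha,\Delta>0$ for which $f_\circ<f_\star$.*

The proof is in Appendix B. This model satisfies (H1)–(H3) of [1]. Thus [1, Lemma A.6] is false in general, and so is the identity $\lim f_n=f_\circ$ under (H1)–(H3) alone.

We have not determined whether the example satisfies Assumption 1 of [1]. For non-convex $\Psi$ we therefore neither prove nor refute the conditional statement as printed there. Theorem 3.1 proves that statement, without the assumption, for every model in which the convexity used in its original proof holds. For all other models it gives the limit (4), so the printed identity is true exactly when $f_\circ=f_\star$.

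**Remark 4.3 (State evolution).** The usual rule of selecting the best fixed point of state evolution is unaffected. Suppose that $\rho$ is invertible and $\Psi$ is $\mathcal C^1$ on $\mathcal S_K^+(\rho)$. Then $f_\star$ is the largest value of $f_{\rm RS}$ among the solutions of $q=2\nabla\psi(r)$, $r=2\alpha\nabla\Psi(q)$.

Indeed, by (2) no solution has a larger value. Conversely, the upper semicontinuous function $\alpha\Psi+g$ has a maximizer $q$ of largest trace. Put $r=2\alpha\nabla\Psi(q)\succeq0$ and $p=2\nabla\psi(r)$. Optimality of $q$ and concavity of $g$ give
$$
g(q)+\tfrac12r\cdot q\ge g(p)+\tfrac12r\cdot p=\psi(r).
$$
So $r$ attains the infimum defining $g(q)$, which forces $p\succeq q$ and $r\cdot(p-q)=0$. Then $g(p)=g(q)$, so $p$ is also a maximizer, and $p=q$.

## 5 Proof of Theorem 3.1

Throughout, $o_n(1)$ denotes a term that vanishes as $n\to\infty$, uniformly in the number $k$ of samples and in $R$ in any bounded subset of $\mathcal S_K^+$. The parameters $\delta$ and $\varepsilon$ are held fixed in this limit.

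### 5.1 Interpolating estimation problem

For $0\le k\le m$ and $R\in\mathcal S_K^+$, give the student the first $k$ samples and the side information $Y'=W^*R^{1/2}+Z'$. Here $Z'$ is an independent $n\times K$ standard Gaussian matrix. Set
$$
\mathcal Z_k(R)=\int dP_0^{\otimes n}(w)\,e^{Y'\cdot(wR^{1/2})-\frac12\|wR^{1/2}\|^2}\prod_{\mu\le k}P_{\rm out}\big(Y_\mu\,|\,w^\intercal X_\mu/\sqrt n\big),\qquad F_k(R)=\frac1n\mathbb E\ln\mathcal Z_k(R).
$$
Then $F_0=\psi$ and $F_m(0)=f_n$.

Let $\langle-\rangle_{k,R}$ be the average over independent samples $w,w^1,w^2,\dots$ from the posterior. Let $\Gamma$ be the $nK\times nK$ posterior covariance, and let $Q=(w^1)^\intercal w^2/n$ be the overlap. Its posterior mean $\langle Q\rangle=\langle w\rangle^\intercal\langle w\rangle/n$ is symmetric.

Apply Lemma A.1 conditionally on the $k$ samples, with gain $I_n\otimes R$. It shows that $F_k$ is convex and
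$$
q_k(R):=2\nabla F_k(R)=\mathbb E\langle Q\rangle_{k,R},\qquad \frac d{ds}\operatorname{Tr}q_k(R+sI)=\frac1n\mathbb E\|\Gamma\|^2,\tag{5}
$$
where $\Gamma$ is evaluated at $R+sI$. It also shows that $q_k(R)$ is nondecreasing in $R$ for the order $\preceq$. Conditional Jensen's inequality, applied to $\|\langle w\rangle v\|^2$ for $v\in\mathbb R^K$, gives
$$
0\preceq q_k(R)\preceq q_{k+1}(R)\preceq\rho .
$$

Given the current data and $X_{k+1}$, the label $Y_{k+1}$ has density
$$
\widehat P(y)=\big\langle P_{\rm out}(y\,|\,w^\intercal X_{k+1}/\sqrt n)\big\rangle_{k,R},
$$
and $\mathcal Z_{k+1}/\mathcal Z_k=\widehat P(Y_{k+1})$. Therefore
$$
d_k(R):=n\big(F_{k+1}(R)-F_k(R)\big)=\int dy\;\mathbb E\,\theta(\widehat P(y)).\tag{6}
$$
By (1), we have on the whole cone $\mathcal S_K^+$
$$
|d_k|\le C,\qquad |F_k-\psi|\le C.\tag{7}
$$

### 5.2 Overlap concentration and free entropy variation

Write $R_s=R+sI$.

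**Proposition 5.1 (Overlap concentration).**
$$
\int_0^1ds\;\mathbb E\big\langle\|Q-q_k(R_s)\|\big\rangle_{k,R_s}=o_n(1).
$$

*Proof.* We first compare $Q$ with $\langle Q\rangle$. Decompose
$$
Q-\langle Q\rangle=\tfrac1n(w^1-\langle w\rangle)^\intercal w^2+\tfrac1n\langle w\rangle^\intercal(w^2-\langle w\rangle).
$$
Each entry of either term is a linear form in one centered replica. Its coefficient vector does not depend on that replica and has norm at most $C/\sqrt n$. Hence $\langle\|Q-\langle Q\rangle\|^2\rangle\le C\|\Gamma\|/n$. By (5), $\int_0^1\mathbb E\|\Gamma\|^2ds\le n\operatorname{Tr}\rho$, so
$$
\int_0^1ds\;\mathbb E\big\langle\|Q-\langle Q\rangle\|^2\big\rangle_{k,R_s}\le Cn^{-1/2}.
$$

It remains to show that $T=D\cdot\langle Q\rangle_{k,R_s}$ concentrates for each fixed $0\preceq D\preceq I$. Indeed, finitely many such $D$ span the symmetric matrices.

Fix $\eta\in(0,1)$ and add one more independent Gaussian observation of $W^*$, with gain $\eta D$. The gains of independent Gaussian observations add up in the exponent, so the new partition function $\mathcal Z'$ has the law of $\mathcal Z_k(R_s+\eta D)$. Let $\mathcal D$ be the data before this addition, and $\pi$ the corresponding posterior. In the notation of Lemma A.1, set
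$$
L=\frac2{n\eta}\,\mathbb E\big[\ln\mathcal Z'-\ln\mathcal Z_k(R_s)\,\big|\,\mathcal D\big]=\frac2{n\eta}\,\psi_\pi(I_n\otimes\eta D).
$$
This variable has three properties.

- $L\ge T$, because the convex function $\psi_\pi$ lies above its tangent at $0$.
- $\mathbb EL\le D\cdot q_k(R_s+\eta D)\le D\cdot q_k(R_{s+\eta})$, by convexity of $F_k$ and monotonicity of $q_k$.
- $\mathbb E|L-\mathbb EL|\le o_n(1)/\eta$, because both log-partition functions concentrate (Lemma A.2).

Since $\mathbb ET=D\cdot q_k(R_s)$, it follows that
$$
\mathbb E|T-\mathbb ET|\le2\,\mathbb E(L-T)+\mathbb E|L-\mathbb EL|\le2\operatorname{Tr}\big[q_k(R_{s+\eta})-q_k(R_s)\big]+o_n(1)/\eta .
$$
The integral of the right side over $s\in[0,1]$ is at most $2\eta\operatorname{Tr}\rho+o_n(1)/\eta$. Let $n\to\infty$, and then $\eta\to0$. ∎

**Proposition 5.2 (Free entropy variation).**
$$
\int_0^1ds\;\big|d_k(R_s)-\Psi(q_k(R_s))\big|=o_n(1).
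$$

*Proof.* We compare (6) with (3), at $q=q_k(R_s)$. By (1), we may restrict both integrals to a large interval $[-b,b]$. By the Weierstrass theorem, we may then replace $\theta$ by a polynomial on the bounded range of the densities. The errors are arbitrarily small, uniformly in $n,k,R,s$. So it suffices to compare the integrals of $\mathbb E\widehat P(y)^j$ and $\mathbb EP_q(y)^j$ over $[-b,b]$, for fixed $b$ and $j\ge1$.

For $\Sigma\in\mathcal S_{jK}^+$, define the continuous function
$$
\Phi(\Sigma)=\int_{-b}^bdy\;\mathbb E\prod_{a=1}^jP_{\rm out}(y|z^a),\qquad(z^1,\dots,z^j)\sim\mathcal N(0,\Sigma).
$$
The Gaussian vector $X_{k+1}$ is independent of the replicas, so
$$
\int_{-b}^b\mathbb E\widehat P(y)^j\,dy=\mathbb E\langle\Phi(\Sigma_n)\rangle,\qquad\int_{-b}^b\mathbb EP_q(y)^j\,dy=\Phi(\Sigma_q).
$$
Here $\Sigma_n$ has blocks $(w^a)^\intercal w^{a'}/n$, while $\Sigma_q$ has diagonal blocks $\rho$ and off-diagonal blocks $q$.

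Under $\mathbb E\langle-\rangle$ each replica has law $P_0^{\otimes n}$, so the diagonal blocks of $\Sigma_n-\Sigma_q$ are $O(n^{-1/2})$ in mean. Proposition 5.1 controls the other blocks. Thus
$$
\int_0^1ds\;\mathbb E\langle\|\Sigma_n-\Sigma_q\|\rangle=o_n(1).
$$
All these matrices lie in a fixed compact set, on which $\Phi$ is bounded and uniformly continuous. The claim follows. ∎

### 5.3 A convexity lemma and the fundamental inequalities

**Lemma 5.3 (Convexity along increasing paths).** *The function $\Psi$ is nondecreasing for $\preceq$, and convex on every segment $[q,q']$ with $q\preceq q'$. For every continuous nondecreasing path $q:[0,\delta]\to\mathcal S_K^+(\rho)$,*
$$
\Psi\Big(\frac1\delta\int_0^\delta q(s)\,ds\Big)\le\frac1\delta\int_0^\delta\Psi(q(s))\,ds.\tag{8}
$$

*Proof.* Let $q,D\succeq0$ with $q+2D\preceq\rho$. Take independent centered Gaussian vectors $\xi_0,\xi_1,\xi_2,\xi_3$ with covariances $q$, $D$, $D$ and $\rho-q-2D$. Let $Y\sim P_{\rm out}(\cdot\,|\,\xi_0+\xi_1+\xi_2+\xi_3)$. By (3), independence and the chain rule,
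$$
\begin{aligned}
\Psi(q+2D)-\Psi(q+D)&=\mathcal I(\xi_2;Y\,|\,\xi_0,\xi_1)=\mathcal I(\xi_2;Y,\xi_1\,|\,\xi_0)\\
&\ge\mathcal I(\xi_2;Y\,|\,\xi_0)=\Psi(q+D)-\Psi(q)\ge0 .
\end{aligned}
$$
This gives monotonicity and midpoint convexity on ordered segments. Convexity on them follows by continuity.

If $q_1\preceq\dots\preceq q_N$, the mean of the first $N-1$ matrices is $\preceq q_N$. Induction on $N$ therefore gives $\Psi(\frac1N\sum_iq_i)\le\frac1N\sum_i\Psi(q_i)$. Riemann sums yield (8). ∎

By monotonicity, continuity and compactness,
$$
\omega(\eta):=\max\big\{\Psi(q)-\Psi(q'):\ q,q'\in\mathcal S_K^+(\rho),\ q\preceq q'+\eta I\big\}\longrightarrow0\qquad\text{as }\eta\downarrow0 .
$$

Now fix $\delta\in(0,1)$ and average over the side information:
$$
G_k(R)=\frac1\delta\int_0^\delta F_k(R_s)\,ds,\qquad\bar q_k(R)=2\nabla G_k(R)=\frac1\delta\int_0^\delta q_k(R_s)\,ds .
$$
The function $G_k$ is convex and nondecreasing, and $0\le G_k-F_k\le C\delta$.

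**Proposition 5.4 (Fundamental inequalities).** *For $1\le k\le m$,*
$$
\Psi\big(\bar q_k(R)\big)-o_n(1)\ \le\ n\big(G_k(R)-G_{k-1}(R)\big)\ \le\ \Psi\big(\bar q_k(R+\delta I)\big)+o_n(1).
$$

*Proof.* By Proposition 5.2, the middle term equals
$$
\frac1\delta\int_0^\delta\Psi(q_{k-1}(R_s))\,ds+o_n(1).
$$
For $s\le\delta$ we have $q_{k-1}(R_s)\preceq\bar q_k(R+\delta I)$, which gives the upper bound.

By (8), the average is at least $\Psi(\bar q_{k-1}(R))$. The matrix $\bar q_k(R)-\bar q_{k-1}(R)$ is positive semi-definite, with trace
$$
\frac2{n\delta}\big(d_{k-1}(R+\delta I)-d_{k-1}(R)\big)\le\frac C{n\delta}.
$$
So we may replace $\bar q_{k-1}$ by $\bar q_k$ at a cost $o_n(1)$. ∎

### 5.4 Matching bounds

**Proposition 5.5 (Lower bound).** $\liminf_nf_n\ge f_\star$.

*Proof.* Fix $q\in\mathcal S_K^+(\rho)$ with $g(q)>-\infty$, and let
$$
a_k=\min_{R\in\mathcal S_K^+}\big\{G_k(R)-\tfrac12q\cdot R+\delta\operatorname{Tr}R\big\}.
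$$
By (7), the expression in braces is at least $g(q)-C+\delta\operatorname{Tr}R$, and it is at most $C$ at $R=0$. So the minimum is attained in a bounded set independent of $n$ and $k$. Moreover $a_0\ge g(q)$ and $a_m\le G_m(0)\le f_n+C\delta$.

Let $R$ be a minimizer for $a_k$, with $k\ge1$. The derivative at $R$ in every positive semi-definite direction is nonnegative, so $q\preceq\bar q_k(R)+2\delta I$. Use the same $R$ as a candidate for $a_{k-1}$. Proposition 5.4 gives
$$
n(a_k-a_{k-1})\ge n\big(G_k(R)-G_{k-1}(R)\big)\ge\Psi(q)-\omega(2\delta)-o_n(1).
$$
Summing over $k$,
$$
\liminf_nf_n\ge g(q)+\alpha\Psi(q)-\alpha\,\omega(2\delta)-C\delta .
$$
Let $\delta\to0$ and take the supremum over $q$. ∎

**Proposition 5.6 (Upper bound).** $\limsup_nf_n\le f_\star$.

*Proof.* Fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon^4$. Put $\lambda_k=1-(1-\varepsilon)k/m\in[\varepsilon,1]$, and
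$$
\phi_k(R)=\lambda_k\psi(R/\lambda_k)+\varepsilon\operatorname{Tr}R,\qquad b_k=\max_{R\in\mathcal S_K^+}\big\{G_k(R)-\phi_k(R)\big\}.
$$
Since $\psi$ is convex and $\psi(0)=0$, we have $\lambda_k\psi(R/\lambda_k)\ge\psi(R)$. By (7), the maximum is therefore attained, with $\operatorname{Tr}R\le C/\varepsilon$. Moreover $b_0\le C\delta$ and $b_m\ge G_m(0)\ge f_n$.

Let $R$ be a maximizer for $b_k$, with $k\ge1$, and let $p=2\nabla\psi(R/\lambda_{k-1})\in\mathcal S_K^+(\rho)$. Using $R$ as a candidate for $b_{k-1}$,
$$
b_k-b_{k-1}\le\big[G_k(R)-G_{k-1}(R)\big]+\big[\phi_{k-1}(R)-\phi_k(R)\big].\tag{9}
$$

For the first bracket, take a unit vector $v$ and $D=\varepsilon^2vv^\intercal$. Then
$$
\begin{aligned}
\tfrac12D\cdot\bar q_k(R+\delta I)&\le G_k(R+\delta I+D)-G_k(R)\\
&\le\phi_k(R+\delta I+D)-\phi_k(R)\\
&\le D\cdot\nabla\phi_k(R)+C\varepsilon^3 .
\end{aligned}
$$
The first line uses that $G_k$ is convex and nondecreasing, and the second uses the maximality of $R$. The third is Taylor's formula, since the gradient of $\phi_k$ is bounded by $C$ and its Hessian by $C/\varepsilon$.

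We also have $2\nabla\phi_k(R)=p+2\varepsilon I+o_n(1)$, because $|\lambda_k-\lambda_{k-1}|\le1/m$. As $v$ is arbitrary, $\bar q_k(R+\delta I)\preceq p+C\varepsilon I$ for large $n$. Proposition 5.4 now gives
$$
n\big(G_k(R)-G_{k-1}(R)\big)\le\Psi(p)+\omega(C\varepsilon)+o_n(1).
$$

For the second bracket, the definition of $g$ gives $\lambda\psi(R/\lambda)\ge\lambda g(p)+\frac12R\cdot p$ for every $\lambda>0$. By (2), equality holds at $\lambda=\lambda_{k-1}$. Hence
$$
\phi_{k-1}(R)-\phi_k(R)\le(\lambda_{k-1}-\lambda_k)\,g(p)=\frac{1-\varepsilon}m\,g(p).
$$

Insert both estimates in (9). Since $\Psi$ is bounded and $\alpha\Psi(p)+g(p)\le f_\star$,
$$
m(b_k-b_{k-1})\le(1-\varepsilon)f_\star+C\varepsilon+\alpha\,\omega(C\varepsilon)+o_n(1).
$$
Average over $k=1,\dots,m$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

Propositions 5.5 and 5.6 prove (4). Together with Proposition 4.1, they prove Theorem 3.1.

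## 6 Discussion

Adaptive interpolation must steer a path through values of the side information at which the overlap concentrates, and the Jacobian condition of [1] serves this purpose. Proposition 5.4 holds at every value, including the boundary of the cone, so there is nothing to steer. It relies on convexity of $\Psi$ only between comparable matrices. For one hidden unit this is ordinary convexity. For several it is strictly weaker, and the order of the extrema in the replica formula then matters.

We kept $K$ fixed and used compactness in several places. The argument as written gives no rate of convergence and does not cover a hidden layer that grows with $n$.

# Supplementary material

## A Proof details for Theorem 3.1

### A.1 The Gaussian channel

The following identities are standard, see [15]. We include their derivation.

**Lemma A.1 (Derivatives in the gain).** *Let $\pi$ be a probability measure with bounded support in $\mathbb R^N$. For $M\in\mathcal S_N^+$, observe $y=M^{1/2}x+z$, where $x\sim\pi$ and $z\sim\mathcal N(0,I_N)$ are independent. Let $\hat x$ and $\Gamma$ be the posterior mean and covariance, and let*
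$$
\psi_\pi(M)=\mathbb E\ln\int d\pi(w)\,e^{y^\intercal M^{1/2}w-\frac12w^\intercal Mw}=\tfrac12\mathbb E[x^\intercal Mx]-\mathcal I(x;y).
$$
*Then $\psi_\pi$ is $\mathcal C^2$ up to the boundary of the cone, and for symmetric $D,D'$,*
$$
\nabla\psi_\pi=\tfrac12\mathbb E[\hat x\hat x^\intercal],\qquad\nabla^2\psi_\pi[D,D']=\tfrac12\mathbb E\operatorname{Tr}(D\Gamma D'\Gamma).
$$
*In particular, $\psi_\pi$ is convex and its gradient is nondecreasing for $\preceq$.*

*Proof.* Put $h=Mx+M^{1/2}z$ and $\Lambda(h,M)=\ln\int d\pi(w)\,e^{h^\intercal w-w^\intercal Mw/2}$. Then $\hat x=\nabla_h\Lambda$ and $\Gamma=\nabla_h^2\Lambda$. Write $\partial_D$ for the derivative in $M$ in the direction $D$, at fixed $h$.

Let $M$ be positive definite, and let $u(h,M)$ be smooth with derivatives of polynomial growth. Gaussian integration by parts and $\mathbb E[x|h]=\hat x$ show that the derivative of $\mathbb Eu(h,M)$ in the direction $D$ is $\mathbb E\mathcal L_Du$, where
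$$
\mathcal L_Du=\partial_Du+\hat x^\intercal D\nabla_hu+\tfrac12D\cdot\nabla_h^2u .
$$
Direct differentiation gives $\partial_D\Lambda=-\frac12D\cdot(\Gamma+\hat x\hat x^\intercal)$. This identity yields $\mathcal L_D\Lambda=\frac12\hat x^\intercal D\hat x$, and its gradient in $h$ reads $\mathcal L_D\hat x=0$. The product rule then gives
$$
\mathcal L_{D'}(\hat x^\intercal D\hat x)=\operatorname{Tr}(D\Gamma D'\Gamma).
$$
This proves both formulas. They extend continuously to the boundary by dominated convergence. Finally, $\operatorname{Tr}(D\Gamma D'\Gamma)\ge0$ when $D=D'$, and also when $D,D'\succeq0$. ∎

### A.2 Concentration of the free entropy

**Lemma A.2.** $\mathbb E\big|\frac1n\ln\mathcal Z_k(R)-F_k(R)\big|=o_n(1)$.

*Proof.* Constants here may depend on a bound for $\|R\|$. We use the Efron–Stein inequality [17, Theorem 3.1]. It bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable.

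Given $W^*$, the quantity $\ln\mathcal Z_k(R)$ is a function of the independent triples $(X_\mu,A_\mu,Z_\mu)$ and rows $Z_i'$. By (1), resampling a triple changes it by at most $C(1+Z_\mu^2+\widetilde Z_\mu^2)$. By (H1), resampling a row changes it by at most $C\|Z_i'-\widetilde Z_i'\|$. The conditional variance of $\frac1n\ln\mathcal Z_k(R)$ is therefore at most $C/n$.

It remains to treat $\gamma(W)=\frac1n\mathbb E[\ln\mathcal Z_k(R)\,|\,W^*=W]$. Replace $W$ by $\widetilde W$, keeping the inputs and all noise variables fixed. By (H1), (H2) and (1), the logarithm of the integrand of $\mathcal Z_k(R)$ changes, uniformly in $w$, by at most
$$
\frac C{\sqrt n}\sum_{\mu\le k}(1+|Z_\mu|)\,\|(W-\widetilde W)^\intercal X_\mu\|+C\sqrt n\,\|W-\widetilde W\| .
$$
Hence $|\gamma(W)-\gamma(\widetilde W)|\le C\|W-\widetilde W\|/\sqrt n$. Also, $\gamma$ is invariant under permutations of the rows.

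Let $\widetilde W$ be an independent copy of $W^*$, and partition the support of $P_0$ into finitely many cells of diameter at most $\eta$. By the law of large numbers, the rows of the two matrices can be matched so that the expected fraction of pairs lying in different cells tends to $0$. Thus
$$
\mathbb E|\gamma(W^*)-\mathbb E\gamma(W^*)|\le\mathbb E|\gamma(W^*)-\gamma(\widetilde W)|\le C\eta+o_n(1).
$$
Since $\eta$ is arbitrary, the lemma follows. ∎

## B Proof of Proposition 4.2

In this example $\rho=I$. We first pass to a limit of large noise, in which $\Psi$ is explicit.

### B.1 The large noise limit

By Lemma A.1, any random variable $x\in[-1,1]$ satisfies
$$
\mathcal I(x;x+\sqrt\Delta Z)=\frac{\operatorname{Var}x}{2\Delta}+O(\Delta^{-2}),
$$
with a universal error bound. Apply this to $x=\varphi_{\rm out}(q^{1/2}V+(I-q)^{1/2}U)$, with and without conditioning on $V$. Uniformly in $q$,
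$$
\Psi(q)-\Psi(0)=\mathcal I(x;\widetilde Y_0)-\mathcal I(x;\widetilde Y_0|V)=\frac{\operatorname{Var}\mathbb E[x|V]}{2\Delta}+O(\Delta^{-2}).
$$

Since $\mathbb Ex=0$, the variance equals $\mathbb E[\varphi_{\rm out}(z)\varphi_{\rm out}(z')]$, where $z,z'$ are jointly Gaussian standard vectors with cross-covariance $q$. Now
$$
2\varphi_{\rm out}(z)=\cos(z_1-z_2)-\cos(z_1+z_2),
$$
and $\mathbb E[\cos(a^\intercal z)\cos(b^\intercal z')]=e^{-2}\cosh(a^\intercal qb)$ when $\|a\|^2=\|b\|^2=2$. The variance is thus $\frac12e^{-2}\chi(q)$, where
$$
\chi(q)=\cosh(q_{11}+q_{22})\cosh(2q_{12})-\cosh(q_{11}-q_{22}).
$$

Take $\alpha=4e^2\kappa\Delta$, with $\kappa>0$ fixed, and let $\Delta\to\infty$. Then $f_{\rm RS}(q,r)-\alpha\Psi(0)$ converges, uniformly in $(q,r)$, to
$$
J(q,r)=\psi(r)+\kappa\chi(q)-\tfrac12r\cdot q .
$$
So it suffices to find $\kappa$ for which $J_\circ=\sup_r\inf_qJ$ is strictly smaller than $J_\star=\sup_q\inf_rJ$.

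### B.2 The strict inequality

A singular $q\in\mathcal S_2^+(I)$ satisfies $2|q_{12}|\le\operatorname{Tr}q\le1$, and therefore
$$
\chi(q)\le\cosh^2(1)-1=\chi(I)/2 .
$$
As $t\to\infty$, the matrix $2\nabla\psi(tI)$ tends to $I$, and $g$ is finite at each of these points by (2). We can thus fix $\kappa$ so large that $J_\star>\kappa\chi(I)/2$.

The continuous function $r\mapsto\min_qJ(q,r)$ is at most $J(I,r)=\kappa\chi(I)-\mathcal I(W_0;Y_0)$. This bound tends to $-\infty$ as $\|r\|\to\infty$. Indeed, projecting on a top eigenvector of $r$ and using rotation invariance gives
$$
\mathcal I(W_0;Y_0)\ge H(W_{0,1})+\tfrac12\ln\frac{\lambda_{\max}(r)}{2\pi e},
$$
where the first coordinate $W_{0,1}$ has finite differential entropy. Hence $J_\circ$ is attained at some $r$. Put $p=2\nabla\psi(r)$.

Suppose that $J_\circ\ge J_\star$. By (2),
$$
J_\star\le\min_qJ(q,r)\le J(p,r)=\kappa\chi(p)+g(p)\le J_\star .
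$$
So $p$ minimizes $J(\cdot,r)$. Since $g\le0$, we also get $\chi(p)>\chi(I)/2$, so $p$ is nonsingular. The matrix $I-p$ is the mean posterior covariance of $W_0$, which is positive definite because the posterior has a density. Thus $p$ lies in the interior of $\mathcal S_2^+(I)$.

But $s\mapsto J(p+s\operatorname{diag}(1,-1),r)$ is strictly concave, so it has no local minimum at $s=0$. This contradiction proves $J_\circ<J_\star$. ∎
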